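# Which asymptotic e-values exist?

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotic p-values carry over from independent data to time series together with the central limit theorem. We show that asymptotic e-values do not, and we determine what is possible instead. For stationary martingale differences and mixingales with $q$ moments, pointwise asymptotic validity forces a uniform bound: the expectation of any asymptotic e-value is at most a $q$th power of the rescaled signal. In particular, no scale-invariant asymptotic e-value is consistent. We construct an e-value that meets this bound. It yields post-hoc confidence bounds of optimal order and identifies how many hypotheses e-BH can screen. We also characterize the monotone Gaussian e-values that can arise as limits. Under the weakest of our dependence conditions, they are those growing no faster than a Bentkus-type function of order $q$, which excludes exponential e-values. For i.i.d. data with finite variance, they are those with a finite moment of some order above one.

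## 1 Introduction

E-values allow the significance level to be chosen after seeing the data, and they control the false discovery rate under arbitrary dependence between tests [5, 22]. Exact e-values for a mean require prior knowledge, such as a variance bound. Asymptotic e-values [9] dispense with that knowledge, as the Wald test does among p-values.

The standard constructions apply a fixed function to the self-normalized sum of i.i.d. observations. Ignatiadis, Wang and Ramdas [9] use an exponential. Martinez-Taboada, Chugg and Ramdas [13] use the *Bentkus-type* functions $(z-\lambda)_+^\alpha$, which remove the "missing factor" separating exponential thresholds from Gaussian quantiles. They leave open the extension to dependent data, finite-sample guarantees, and multiple testing with a growing number of hypotheses. These questions lead to a more basic one: which asymptotic e-values exist in a given model?

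**The difficulty with dependence.** A p-value can ignore an event of vanishing probability. An e-value cannot, since its expectation may be dominated by that event. Under dependence, a single rare event can distort the whole sample, because an ergodic process may remain in an atypical regime throughout the observation period. We show that this restricts every statistic, however it is designed.

**Our contributions.** We study stationary ergodic processes with $q\ge2$ moments whose conditional means decay, roughly, like $k^{-\gamma}$ at lag $k$. Here $\gamma\ge1/2$, and $\gamma=\infty$ denotes martingale differences. The central limit theorem holds in all these models. The behavior of e-values is governed by
$$r=\min\{\gamma,\,1-1/q\}.$$

1. Every asymptotic e-value has expectation $O((1+n^r|\mu|)^q)$ when the mean is $\mu$, at every process in the model (Theorem 4.1). Consequently the unbounded self-normalized e-values of [9, 13] are invalid, even for martingale differences.
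2. An explicit e-value attains this ceiling and satisfies a finite-sample bound (Theorem 4.3). The optimal order of a post-hoc confidence bound at level $\delta$ is
$$w_n(\delta)=\sqrt{\frac{\log(1/\delta)}{n}}+\frac{1}{n^r\delta^{1/q}},\tag{1}$$
and the critical number of hypotheses for e-BH is $n^{qr}$.
3. We characterize all monotone limits of asymptotic e-values, both in these models and for i.i.d. data with finite variance (Theorem 4.4). When $r=1/2$, Bentkus-type limits of order $\alpha\le q$ can be attained above a variance floor. Higher orders and exponentials cannot.

**Outline.** Section 2 gives definitions and related work, and Section 3 describes the models. Section 4 states the main results. Section 5 applies them to post-hoc inference and multiple testing. Proofs are in Appendix A and auxiliary results in Appendix B.

## 2 Motivation and Related Work

Nonnegative statistics $E_n=E_n(X_1,\dots,X_n)$ form an *asymptotic e-value* for a model $\mathcal P$ if
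$$\limsup_{n\to\infty}\mathbb E_P[E_n]\le1\quad\text{for every }P\in\mathcal P.\tag{2}$$
This is the definition in [5, 13], called the strong version in [9]. It asks for no uniformity in $P$.

**Post-hoc inference.** Sets $\mathcal C_{n,\delta}$ are asymptotic post-hoc confidence sets for $\theta(P)$ if $\sup_\delta \mathbf 1\{\theta(P)\notin\mathcal C_{n,\delta}\}/\delta$ satisfies (2). Inverting asymptotic e-values gives such sets, and under mild regularity all such sets arise this way [5]. Limits on asymptotic e-values are therefore limits on large-sample post-hoc inference.

**Multiple testing.** Given $K$ e-values, e-BH at level $\delta^*$ rejects the $R$ largest, where $R$ is the largest integer such that $R$ of them are at least $K/(R\delta^*)$. Its false discovery rate (FDR) is at most $\delta^*$ times the largest null expectation [22]. With independent observations, even $t$-tests allow $\log K$ to grow like a power of $n$ [12].

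**Closest results.** For i.i.d. models, Ramdas [18] identifies the best exponential growth rate of an asymptotic e-value as an infimum of relative entropies. Ramdas and Martinez-Taboada [19] give Gaussian-efficient intervals under martingale dependence, assuming a known bound on a conditional moment of order above two. We assume only finite unconditional moments. Classical impossibility results [1, 17] concern uniform guarantees, whereas our lower bounds assume only (2).

The rate (1) has the shape of a Fuk–Nagaev inequality [20], but the sample mean does not obey it in all our models. For stationary ergodic martingale differences, the optimal polynomial bound on its large deviation probabilities is $n^{-q/2}$ [11]. Our test reaches $n^{-(q-1)}$.

**Borrowed ideas.** The lower bounds use the gliding hump proof of the Banach–Steinhaus theorem, the rare observation of Bahadur and Savage [1], and rare long regimes in the spirit of [11]. For i.i.d. data we use Baire's theorem, as do [6, 18]. The upper bounds use majority voting as in median-of-means [7], an iteration modeled on good-$\lambda$ inequalities [4], and stopping at a prescribed quadratic variation [10, 19].

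## 3 Background on Bentkus-type E-values and Mixingales

**Profiles.** We test that the mean is zero. Other values are tested by shifting the data. Write $S_n=X_1+\dots+X_n$, and let $Z$ be standard Gaussian with survival function $G$.

A *profile* is a nondecreasing function $f:\mathbb R\to[0,\infty)$ with $\mathbb Ef(Z)\le1$. Its threshold at level $\delta$ is $U_f(\delta)=\inf\{z:f(z)\ge1/\delta\}$. The exponential profiles are $e^{\lambda z-\lambda^2/2}$ with $\lambda>0$. The Bentkus-type profiles are
$$f_{\alpha,\lambda}(z)=\frac{(z-\lambda)_+^\alpha}{\mathbb E(Z-\lambda)_+^\alpha},\qquad\alpha\ge0,\ \lambda\in\mathbb R,$$
where $\alpha=0$ gives a normalized indicator. Put $Z_n=S_n/(\sum_{t\le n}X_t^2)^{1/2}$. By [13], $f_{\alpha,\lambda}(Z_n)$ is an asymptotic e-value for centered i.i.d. data in the Gaussian domain of attraction. The best $\lambda$ gives a threshold of at most $G^{-1}(\delta/c_\alpha)$ for a constant $c_\alpha$.

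**Mixingales.** Fix $q\in[2,\infty)$ and $\gamma\in[1/2,\infty]$. For a strictly stationary process $(X_t)_{t\in\mathbb Z}$ with law $P$ and natural filtration $(\mathcal F_t)$, define
$$a_k(P)=\|\mathbb E(X_k\mid\mathcal F_0)\|_q,\qquad \|P\|=a_0(P)+\sum_{k\ge1}k^{\gamma-1}a_k(P).$$
The $a_k$ are mixingale coefficients [15], and they are nonincreasing. For $\gamma=\infty$, set $\|P\|=a_0$ if $a_1=0$, and $\|P\|=\infty$ otherwise.

If $P$ is ergodic and $\|P\|<\infty$, then $P$ is centered, the long-run variance $\sigma_P^2=\lim_n\mathbb E S_n^2/n$ exists, and $S_n/\sqrt n\Rightarrow N(0,\sigma_P^2)$ (Lemma B.2). Our null model is
$$\mathcal D_{q,\gamma}=\{P:\ P\text{ is stationary and ergodic},\ \|P\|<\infty,\ \sigma_P>0\}.$$
For example, $\mathcal D_{2,\infty}$ consists of the stationary ergodic martingale differences with finite nonzero variance. The law of $(X_t+\mu)$ is denoted by $P_\mu$.

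With $b=\lfloor\sqrt n\rfloor$, let $\hat\sigma_n^2$ be the empirical variance of the values $(S_{jb}-S_{(j-1)b})/\sqrt b$ for $1\le j\le b$. Put $\hat Z_n=S_n/(\hat\sigma_n\sqrt n)$. Ratios with zero denominator are set to zero. By Lemma B.2, $G(\hat Z_n)$ is a scale-invariant asymptotic p-value for $\mathcal D_{q,\gamma}$, and it is consistent against every $\mu>0$.

Throughout, $C$ denotes a constant that depends only on $q$ and $\gamma$ and may change between occurrences.

## 4 Asymptotic E-values under Dependence

### 4.1 A ceiling on evidence

Our first result turns pointwise validity into a bound that is uniform over processes and alternatives.

**Theorem 4.1 (Uniform boundedness).** *Let $(E_n)$ be nonnegative statistics with $\limsup_n\mathbb E_P[E_n]<\infty$ for every $P\in\mathcal D_{q,\gamma}$. Then there are finite constants $C_E$ and $n_0$ such that*
$$\mathbb E_{P_\mu}[E_n]\le C_E\big(1+\|P\|+n^r|\mu|\big)^q\tag{3}$$
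*for all $n\ge n_0$, all $P\in\mathcal D_{q,\gamma}$ and all $\mu\in\mathbb R$.*

There is no exceptional set of processes. An e-value that is valid under dependence obeys (3) even when the data happen to be i.i.d. Gaussian.

**Corollary 4.2.** *Let $(E_n)$ be an asymptotic e-value for $\mathcal D_{q,\gamma}$. Under each fixed $P_\mu$, the sequence $E_n/n^{qr}$ is bounded in probability. If $E_n$ is invariant under multiplying the data by positive constants, then $E_n$ itself is bounded in probability.*

The first claim follows from Markov's inequality. For the second, apply (3) to $c(X_t+\mu)$ and let $c\downarrow0$, which gives $\mathbb E_{P_\mu}[E_n]\le C_E$.

The statistics $f_{\alpha,\lambda}(Z_n)$ with $\alpha>0$ are scale invariant and diverge when $\mu>0$. The same holds for their exponential counterparts, and also with $\hat Z_n$ in place of $Z_n$. Hence none of them is an asymptotic e-value for any $\mathcal D_{q,\gamma}$.

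### 4.2 Reaching the ceiling

Put $\varepsilon=2^{-q-3}$. A *bet* consists of an integer block $(u,v]$ and a target $y>0$. It is *won* if $S_t-S_u$ reaches $y$ at some $t\in(u,v]$ without first falling to $-\varepsilon y$ or below.

Fix $B>0$. For each integer $1\le k\le n/8$, let $m$ be the integer with $2k\le2^m<4k$, and set
$$s_k=\sqrt{nk}+2^{k/q}B,\qquad \ell=\lfloor n/2^{m+1}\rfloor,\qquad y=2^{-m}s_k.$$
Place the following bets on consecutive disjoint blocks starting at time $0$. Their total length is at most $n$.

- **Stage one:** $2^m$ bets, each of length $\ell$ and target $y$.
- **Stage two:** $m$ bets, of lengths $2^i\ell$ and targets $2^iy$, for $i=0,\dots,m-1$ in this order.

Let $A_k$ be the event that at least half of the stage-one bets and all of the stage-two bets are won. The *ladder e-value* is
$$L_n(B)=\sum_{1\le k\le n/8}2^k\,\mathbf 1_{A_k}.$$
Stage one produces the Gaussian term in (1), but an unobserved drift of order $s_k/k$ could mislead it. Stage two removes this loss of a factor $k$.

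**Theorem 4.3 (Validity and power of the ladder).** *Let $P\in\mathcal D_{q,\gamma}$.*

*(i) For every $n$ and $B>0$,*
$$\mathbb E_P[L_n(B)]\le1+C\big(n^{1-r}\|P\|/B\big)^q.$$

*(ii) The sequence $L_n(n^{1-r})$ is an asymptotic e-value for $\mathcal D_{q,\gamma}$.*

*(iii) Suppose that $2^{-\lfloor n/8\rfloor}\le\delta\le1/2$, that $\Lambda\ge16$, and that $\mu\ge\Lambda\{\sqrt{\log(1/\delta)/n}+B\delta^{-1/q}/n\}$. Then*
$$P_\mu\{L_n(B)\ge1/\delta\}\ge1-C\|P\|^2/\Lambda.$$

The construction uses neither $\|P\|$ nor $\sigma_P$. It is nondecreasing in each observation, so (i) and (ii) also hold for negative means. For fixed $\mu>0$, part (iii) and Corollary 4.2 give
$$\log L_n(n^{1-r})=\min\{q\gamma,\,q-1\}\log n+O_P(1).$$
By Corollary 4.2, no asymptotic e-value improves on this by more than $O_P(1)$.

### 4.3 Which limits are attainable?

We now turn to fixed levels, where the limiting profile determines the threshold. Fix a floor $\sigma_0\ge0$. A profile $f$ is *attainable above $\sigma_0$* in a model $\mathcal P$ if some asymptotic e-value for all of $\mathcal P$ satisfies
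$$E_n-f\big(S_n/(\sigma_P\sqrt n)\big)\to0\quad\text{in $P$-probability, for all $P\in\mathcal P$ with }\sigma_P>\sigma_0.$$
The statistic $E_n$ is arbitrary. The floor restricts where the limit is required, but validity is required everywhere.

**Theorem 4.4 (Classification of limits).** *Let $f$ be a profile.*

*(i) If $r=1/2$ and $\sigma_0>0$, then $f$ is attainable above $\sigma_0$ in $\mathcal D_{q,\gamma}$ if and only if $f(z)=O(z^q)$ as $z\to\infty$.*

*(ii) If $r=1/2$ and $\sigma_0=0$, then $f$ is attainable above $\sigma_0$ in $\mathcal D_{q,\gamma}$ if and only if it is bounded.*

*(iii) If $r>1/2$, then $f$ is attainable above every $\sigma_0\ge0$ in $\mathcal D_{q,\gamma}$.*

*(iv) For centered i.i.d. data with finite nonzero variance, and any $\sigma_0\ge0$, the profile $f$ is attainable above $\sigma_0$ if and only if $\mathbb Ef(Z)^p<\infty$ for some $p>1$.*

*In (i) and (ii), every attainable profile is attained by $f(\hat Z_n)\mathbf 1\{\hat\sigma_n>\sigma_0\}$.*

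The case $r=1/2$ means $q=2$ or $\gamma=1/2$. There the order $\alpha$, a tuning parameter in [13], is limited by the number of moments. For $\sigma_0>0$, the e-value
$$\frac{(\hat Z_n-\lambda)_+^q}{\mathbb E(Z-\lambda)_+^q}\,\mathbf 1\{\hat\sigma_n>\sigma_0\}$$
retains the near-optimal thresholds of [13] whenever $\sigma_P>\sigma_0$. It then also grows at the maximal rate $n^{q/2}$ under fixed positive means.

Part (iv) has a consequence in the original i.i.d. setting. Markov's inequality gives $G(U_f(\delta))\le\delta^p\,\mathbb Ef(Z)^p$, so every attainable profile satisfies
$$\liminf_{\delta\downarrow0}\frac{U_f(\delta)}{G^{-1}(\delta)}>1.$$
Its regret $U_f(\delta)-G^{-1}(\delta)$ therefore diverges. For exactly Gaussian statistics, by contrast, the profile $2/\{G(z)(2-\log G(z))^2\}$ has regret tending to zero. This does not conflict with the mixture regret bound of [13], which assumes that a compact mixing range contains the optimal $\lambda$.

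**Remark 4.5.** Theorems 4.3 and 4.4 can be combined. Restrict the sum defining $L_n(n^{1-r})$ to $k\ge k_n$, where $k_n\to\infty$ arbitrarily slowly. By the proof of Theorem 4.3, its null expectation then tends to zero. Adding it to an asymptotic e-value preserves validity and the limiting profile, and supplies the power guarantee of Theorem 4.3(iii) for $\delta\le2^{-k_n}$.

## 5 Applications

### 5.1 Post-hoc inference

Consider inference for $\mu$ in the model $\{P_\mu:P\in\mathcal D_{q,\gamma},\ \mu\in\mathbb R\}$.

**Corollary 5.1.** *(i) Inverting $L_n(n^{1-r})$ gives an asymptotic post-hoc lower confidence bound. For $\delta$ and $\Lambda$ as in Theorem 4.3(iii), this bound is at least $\mu-\Lambda w_n(\delta)$ with $P_\mu$-probability at least $1-C\|P\|^2/\Lambda$.*

*(ii) Let $\mathcal C_{n,\delta}$ be any asymptotic post-hoc confidence sets. Fix $\theta$ and let $\delta_n\to0$. If $|\mu_n-\theta|=o(n^{-r}\delta_n^{-1/q})$, then*
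$$P_{\mu_n}(\theta\notin\mathcal C_{n,\delta_n})\to0\quad\text{for every }P\in\mathcal D_{q,\gamma}.$$
*If $P$ is i.i.d. Gaussian, the same holds whenever $|\mu_n-\theta|=o(w_n(\delta_n))$.*

For martingale differences with finite variance, $w_n(\delta)\asymp(n\delta)^{-1/2}$. In that model, post-hoc inference cannot improve on the order of Chebyshev's inequality, although Wald intervals are asymptotically valid at each fixed level.

### 5.2 Multiple testing

Suppose that we observe $K$ series with laws $P^{(i)}_{\mu_i}$, where $P^{(i)}\in\mathcal D_{q,\gamma}$ and $\|P^{(i)}\|\le A$. The series may depend on each other arbitrarily. We test $\mu_i\le0$ using e-BH at a fixed level $\delta^*\le1/2$.

**Corollary 5.2.** *(i) With the e-values $L_n(g_nn^{1-r})$, where $g_n>0$, the FDR is at most $\delta^*\{1+C(A/g_n)^q\}$ for all $n$ and $K$. If $K=o(n^{qr})$ and $g_n\to\infty$ slowly enough, each hypothesis with a fixed positive mean is rejected with probability tending to one.*

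*(ii) Suppose that $K/n^{qr}\to\infty$, and apply any one asymptotic e-value for $\mathcal D_{q,\gamma}$ to every series. For fixed $\mu_i$ and $R_0$, the probability that hypothesis $i$ is rejected with at most $R_0$ rejections in total tends to zero.*

Thus $n^{qr}$ is the critical number of hypotheses for detecting isolated signals.

## 6 Conclusion

Under martingale and mixingale dependence, pointwise asymptotic validity already implies a uniform moment bound. Together with a matching construction, this bound determines the optimal growth of evidence, the order of post-hoc confidence bounds, and the reach of e-BH. When $r=1/2$, Bentkus-type growth of order $q$ is the fastest that any limiting profile can have.

**Limitations.** We treat a scalar mean, and the constants in the ladder are not optimized for practice. Our models restrict conditional means only. Prescribed rates for mixing coefficients, or known conditional moment bounds, define different models to which Theorem 4.1 need not apply. The lower bounds do not apply to the weaker, truncated notion of asymptotic e-value in [9], which does not imply post-hoc validity over all levels.

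## A Proofs

### A.1 Proof of Theorem 4.1

We first prove a uniform bound under the null, and then transfer it to alternatives.

**Step 1: the null.** Let $\mathcal S$ be the set of all stationary laws $Q$ with $\|Q\|<\infty$. We claim that there are $C_0$ and $n_0$ such that
$$\mathbb E_Q[E_n]\le C_0(1+\|Q\|)^q\qquad\text{for all }Q\in\mathcal S,\ n\ge n_0.\tag{4}$$
Suppose not. Then for each $j\ge2$ there are $n_j\ge j$ and $Q_j\in\mathcal S$ with
$$\mathbb E_{Q_j}[E_{n_j}]\ge j\,2^{jq}(1+\|Q_j\|)^q.$$
Let $Q_1$ be i.i.d. standard Gaussian and $n_1=1$. Define $\pi_j=c\,2^{-jq}(1+\|Q_j\|)^{-q}$, with $c$ chosen so that $\sum_j\pi_j=1$. We combine the $Q_j$ into a single law in $\mathcal D_{q,\gamma}$.

Consider the following Markov chain $(J_t,N_t)$. Given $J_{t-1}=j$, a restart occurs at time $t$ with probability $h_j=1/(2n_j)$. At a restart, $N_t=1$ and $J_t$ is drawn with probabilities proportional to $\pi_ih_i$. Otherwise $N_t=0$ and $J_t=j$.

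This chain is irreducible and aperiodic. It has a stationary distribution, with mass $\pi_jh_j$ at $(j,1)$ and $\pi_j(1-h_j)$ at $(j,0)$. Take its stationary version, which is mixing, and let $R_t$ be the last restart time not after $t$.

For $s\in\mathbb Z$ and $j\ge1$, take processes $Y^{s,j}\sim Q_j$, independent of each other and of the chain. Set
$$X_t=Y^{R_t,J_t}_{t-R_t},$$
and call its law $P$. The process $X$ is a shift-equivariant function of the mixing chain and the independent i.i.d. sequence $((Y^{t,j})_j)_t$. It is therefore stationary and ergodic.

Let $\mathcal G$ be generated by the whole chain and all $Y^{s,j}_u$ with $s+u\le0$. Then $\mathcal F_0\subset\mathcal G$. On the event $\{R_k=s,J_k=j\}$, independence gives
$$\mathbb E(X_k\mid\mathcal G)=\mathbb E\big(Y^{s,j}_{k-s}\mid Y^{s,j}_u,\ u\le-s\big).$$
The right side is independent of the chain and has $L^q$ norm $a_k(Q_j)$. By Jensen's inequality,
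$$a_k(P)\le\Big(\sum_j\pi_j\,a_k(Q_j)^q\Big)^{1/q}\le\sum_j\pi_j^{1/q}a_k(Q_j).$$
Hence $\|P\|\le\sum_j\pi_j^{1/q}\|Q_j\|\le c^{1/q}$, including when $\gamma=\infty$.

Given the chain, the runs between restarts are independent and centered. Keeping only the Gaussian runs gives $\mathbb ES_n^2\ge n\pi_1$. Thus $\sigma_P>0$ and $P\in\mathcal D_{q,\gamma}$.

With probability $\pi_j(1-h_j)^{n_j-1}\ge\pi_j/2$, we have $J_1=j$ and no restart at times $2,\dots,n_j$. Given this event, $(X_1,\dots,X_{n_j})$ is distributed as under $Q_j$. Therefore $\mathbb E_P[E_{n_j}]\ge cj/2\to\infty$. This contradicts the hypothesis and proves (4).

**Step 2: alternatives.** For each $n$ there is a stationary process $V$, with law $H_n$, such that
$$\|H_n\|\le Cn^r,\qquad \Pr(V_1=\dots=V_n=1)\ge1/4.$$

- If $r=1-1/q$, take $V_t=1-2n\,b_t$, where the $b_t$ are i.i.d. Bernoulli with mean $1/(2n)$. Then $a_0\le1+(2n)^{1-1/q}$ and $a_1=0$.
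- If $r=\gamma<1-1/q$, take the stationary Markov chain on $\{-1,1\}$ that changes sign with probability $1/(2n)$. Then $a_k\le e^{-k/n}$, and $\sum_{k\ge1}k^{\gamma-1}e^{-k/n}\le Cn^\gamma$.

In both cases the probability bound follows from $(1-1/(2n))^n\ge1/2$.

Now let $X\sim P\in\mathcal D_{q,\gamma}$ be independent of $V$, and let $Q$ be the law of $X+\mu V$. Conditioning on the joint past and applying Jensen's inequality gives $\|Q\|\le\|P\|+Cn^r|\mu|$. Also $\mathbb E_Q[E_n]\ge\frac14\mathbb E_{P_\mu}[E_n]$. Applying (4) to $Q$ proves (3). ∎

### A.2 Proof of Theorem 4.3

**Step 1: one bet.** Define
$$\rho_t=\mathbb E(S_n-S_t\mid\mathcal F_t),\qquad W=\max_{1\le t\le n}|X_t|+2\max_{0\le t\le n}|\rho_t|,\qquad W^*=\max_{0\le t\le n}\mathbb E(W\mid\mathcal F_t).$$
Doob's inequality and Lemma B.3 give
$$\|W^*\|_q\le Cn^{1-r}\|P\|,\qquad \|W^*\|_q=o(n^{1-r})\ \text{ for fixed }P.\tag{5}$$

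Consider a bet on $(u,v]$ with target $y'$. Let $\tau$ be the first time in the block at which $S_t-S_u\notin(-\varepsilon y',y')$, or $v$ if there is none. Then
$$S_\tau-S_u\ge y'\mathbf 1\{\text{won}\}-\varepsilon y'-\max_{1\le t\le n}|X_t|.$$
The process $S_t+\rho_t=\mathbb E(S_n\mid\mathcal F_t)$ is a martingale. Optional stopping gives $\mathbb E(S_\tau-S_u\mid\mathcal F_u)=\mathbb E(\rho_u-\rho_\tau\mid\mathcal F_u)$, and hence
$$P(\text{won}\mid\mathcal F_u)\le\varepsilon+\mathbb E(W\mid\mathcal F_u)/y'.$$
Call the bet *fair* if $\mathbb E(W\mid\mathcal F_u)\le\varepsilon y'$. Fairness is determined at the start of the block, and
$$P(\text{fair and won}\mid\mathcal F_u)\le2\varepsilon.\tag{6}$$

**Step 2: the event $A_k$.** If $A_k$ occurs and all bets are fair, then some $2^{m-1}$ stage-one bets are fair and won. By (6) and a union bound over subsets, this has probability at most
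$$2^{2^m}(2\varepsilon)^{2^{m-1}}=(8\varepsilon)^{2^{m-1}}\le4^{-k}.$$

Otherwise, let $h\in\{0,\dots,m\}$ be the number of stage-two bets after the last unfair bet. That unfair bet has target at least $2^{-h-1}s_k$. Thus $\mathbb E(W\mid\mathcal F_t)>\varepsilon2^{-h-1}s_k$ at some time $t$ before the last $h$ bets begin, and these $h$ bets are all fair and won. Applying (6) successively gives
$$P(A_k)\le4^{-k}+\sum_{h\ge0}(2\varepsilon)^h\,P\big(W^*>\varepsilon2^{-h-1}s_k\big).\tag{7}$$

**Step 3: validity.** We have $s_k\ge2^{k/q}B$, and $\sum_{k\ge1}2^k\mathbf 1\{2^k<x\}\le2x$ for $x\ge0$. Multiplying (7) by $2^k$ and summing yields
$$\mathbb E_P[L_n(B)]\le\sum_{k\ge1}2^{-k}+2\sum_{h\ge0}(2\varepsilon)^h\,\mathbb E\Big(\frac{2^{h+1}W^*}{\varepsilon B}\Big)^q\le1+C\,\frac{\|W^*\|_q^q}{B^q}.$$
The series in $h$ converges because $2\varepsilon\cdot2^q=1/4$. Parts (i) and (ii) now follow from (5).

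**Step 4: power.** Let $S^0_t$ denote partial sums of the centered process, counted from the start of a block. For $z,\nu>0$, split time at the points $2^jz/\nu$. The maximal inequality (11) and Markov's inequality give
$$P(\exists t:\ S_t^0\le-z-\nu t)\le\sum_{j\ge0}P\Big(\max_{t\le2^jz/\nu}|S^0_t|\ge2^{j-1}z\Big)\le\frac{C\|P\|^2}{z\nu}.\tag{8}$$

Take $k=\lceil\log_2(1/\delta)\rceil$. Then $1\le k\le n/8$, and the assumption on $\mu$ implies $\mu\ge\Lambda s_k/(2n)$. Consider a bet of length $\ell'=2^i\ell$ and target $y'=2^iy$. Since $\ell\ge n/2^{m+2}$, $s_k^2\ge nk$ and $2^m<4k$,
$$\mu\ell'\ge\Lambda y'/8\ge2y',\qquad \mu y'\ge2^i\Lambda/8.$$

Suppose that $S_t^0>-\varepsilon y'-\mu t/4$ for all $t$. Then the observed partial sums exceed $-\varepsilon y'+3\mu t/4$, so the bet is won. By (8), it is lost with probability at most $C\|P\|^22^{-i}/\Lambda$.

Markov's inequality for the number of stage-one losses, and a union bound in stage two, give $P_\mu(A_k^c)\le C\|P\|^2/\Lambda$. On $A_k$ we have $L_n(B)\ge2^k\ge1/\delta$. ∎

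### A.3 Proof of Theorem 4.4

A profile is continuous almost everywhere. Hence $f(T_n)-f(T_n')\to0$ in probability whenever $T_n\Rightarrow Z$ and $T_n-T_n'\to0$ in probability. We use this throughout.

**Necessity in (i) and (ii).** Let $P$ be i.i.d. $N(0,\sigma^2)$ with $\sigma>\sigma_0$, and let $\mu_n=h\sigma/\sqrt n$ with $h>0$. By contiguity, $E_n\Rightarrow f(Z+h)$ under $P_{\mu_n}$. Monotonicity, Fatou's lemma and (3) with $r=1/2$ give
$$\tfrac12f(h)\le\mathbb Ef(Z+h)\le C_E\big(1+\sigma\|Z\|_q+\sigma h\big)^q.$$
Fixing $\sigma$ shows that $f(h)=O(h^q)$. If $\sigma_0=0$, letting $\sigma\downarrow0$ shows that $f\le2C_E$.

**Sufficiency in (i) and (ii).** Let $E_n=f(\hat Z_n)\mathbf 1\{\hat\sigma_n>\sigma_0\}$. In case (ii), $E_n$ is bounded. In case (i), it is at most a constant multiple of $1+|S_n/\sqrt n|^q$. By Lemma B.2, it is uniformly integrable in both cases.

The same lemma gives $\hat\sigma_n\to\sigma_P>0$ in probability, and so $f(\hat Z_n)\Rightarrow f(Z)$. Since $E_n\le f(\hat Z_n)$, validity follows. When $\sigma_P>\sigma_0$ the indicator tends to one, which gives the required limit.

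**Part (iii).** Here $q>2$. We construct a statistic whose normal limit is uniform over each ball $\{\|P\|\le A\}$, and then truncate slowly. It suffices to treat large $n$.

Put $k=\lceil\log n\rceil$, $b=\lfloor n/k\rfloor$ and $m=\lceil\sqrt k\rceil$. Let $\xi_j=(S_{jb}-S_{(j-1)b})/\sqrt n$ for $j\le k$. For $j>k$, let the $\xi_j$ be independent auxiliary random signs multiplied by $k^{-1/2}$. Let $\mathcal H_j=\mathcal F_{jb}$ for $j\le k$, and enlarge this filtration by the signs thereafter. Let $v$ be $(k/m)\sum_{j\le m}\xi_j^2$ clipped to $[1/\log k,\log k]$, and set
$$\tau=\min\Big\{t>m:\sum_{m<j\le t}\xi_j^2\ge v\Big\},\qquad T_n=v^{-1/2}\sum_{m<j\le\tau}\xi_j.$$
Note that $\tau\le k+k\log k+1$. If $\|P\|\le A$, then (11) and the bound $\sum_{i=1}^{b}a_i\le n^{1-r}A$ give
$$\Big\|\max_j|\xi_j|\Big\|_2\le C(1+A)k^{1/q-1/2},\qquad\sum_j\|\mathbb E(\xi_j\mid\mathcal H_{j-1})\|_2\le Ak\,n^{1/2-r}.\tag{9}$$
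Both bounds tend to zero even after multiplication by $\sqrt{\log k}$.

The variables $\zeta_j=v^{-1/2}\mathbf 1\{m<j\le\tau\}\xi_j$ are predictable multiples of the $\xi_j$, and
$$1\le\sum_j\zeta_j^2\le1+\max_j\zeta_j^2.$$
By (9), subtracting their conditional means has a negligible effect on their sum and their sum of squares. The centered array satisfies Fact B.1(b) along any sequence of laws in the ball. Therefore
$$d_n(A):=\sup_{\|P\|\le A}\ \sup_z|P(T_n>z)-G(z)|\to0.$$
Choose $A_n\to\infty$ so slowly that $A_nd_n(A_n)\to0$. Since $f$ is monotone, every fixed $P$ eventually satisfies
$$\mathbb E_P[f(T_n)\wedge A_n]\le1+A_nd_n(A_n).\tag{10}$$

Now fix $P$. By Lemma B.2, both $v$ and $\sum_{j\le k}\xi_j^2$ tend to $\sigma_P^2$ in probability, while $\sum_{j\le m}\xi_j^2$ tends to zero. Write
$$\sqrt v\,T_n-\sum_{j\le k}\xi_j=\sum_jc_j\xi_j,\qquad c_j=\mathbf 1\{m<j\le\tau\}-\mathbf 1\{j\le k\}.$$
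The $c_j$ are predictable, and in probability
$$\sum_jc_j^2\xi_j^2\le\sum_{j\le m}\xi_j^2+\Big|v-\sum_{m<j\le k}\xi_j^2\Big|+\max_j\xi_j^2\to0.$$
By (9), we may center the terms $c_j\xi_j$ at negligible cost. Stop the resulting martingale when its quadratic variation first exceeds $\eta>0$. This occurs with probability tending to zero, and the stopped martingale has second moment at most $\eta+o(1)$. Since $\eta$ is arbitrary, $\sum_jc_j\xi_j\to0$ in probability. The fewer than $k$ unused observations are negligible, so $T_n-S_n/(\sigma_P\sqrt n)\to0$ in probability.

Finally, remove the auxiliary randomness by setting
$$E_n=\mathbb E\big[f(T_n)\wedge A_n\wedge f(\hat Z_n)\ \big|\ X_1,\dots,X_n\big].$$
This is an asymptotic e-value by (10). The difference between $f(\hat Z_n)$ and the integrand is nonnegative and tends to zero in probability. It is dominated by $f(\hat Z_n)$, which is tight and is a function of the data. Restricting to $\{f(\hat Z_n)\le M\}$ and then letting $M\to\infty$ shows that $E_n-f(\hat Z_n)\to0$ in probability.

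**Sufficiency in (iv).** Monotonicity gives $f(z)^pG(z)\le\mathbb Ef(Z)^p$. Hence $f(z)=O(e^{(1-2\eta)z^2/2})$ as $z\to\infty$, for some $\eta\in(0,1/2)$.

Fix a null law. By Fact B.1(c), there is an $x_0$ such that
$$P(Z_n\ge x)\le e^{-(1-\eta)x^2/2}\qquad\text{whenever }x_0\le x\le n^{1/4}.$$
Indeed, a sequence of violations with $x\to\infty$ would contradict that fact. Since $(1+\eta)(1-2\eta)<1-\eta$, the sequence $E_n=f(Z_n\wedge n^{1/4})$ is bounded in $L^{1+\eta}$. It is thus uniformly integrable. It has the required limit by the law of large numbers, so it is valid and attains $f$.

**Necessity in (iv).** The centered probability laws on $\mathbb R$ with finite variance form a complete metric space under
$$d(P,Q)=\int(1+x^2)\,d|P-Q|.$$
Those with variance greater than $\sigma_0^2$ form a nonempty open set $\mathcal O$. The map $P\mapsto\mathbb E_P[E_n]$ is lower semicontinuous, being the supremum of the continuous maps $P\mapsto\mathbb E_P[E_n\wedge M]$. Hence the sets
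$$F_N=\{P\in\mathcal O:\ \mathbb E_P[E_n]\le2\text{ for all }n\ge N\}$$
are relatively closed. They cover $\mathcal O$, so by Baire's theorem some $F_N$ has nonempty interior.

Compactly supported laws are dense: condition on a long interval, then restore the mean with a small atom at $1$ or $-1$. Thus $F_N$ contains a ball of some radius $\eta$ around a compactly supported law $P$. Let $\sigma^2$ be its variance.

Fix $h>0$ and put $\kappa=2h^2\sigma^2/\eta$. For large $n$, define
$$dP_n=\Big(1+\frac{hx}{\sigma\sqrt n}\Big)dP,\qquad b_n=\Big(1-\frac\kappa n\Big)\frac{h\sigma\sqrt n}{\kappa}.$$
Let $Q_n$ be the mixture of $P_n$, with weight $1-\kappa/n$, and a point mass at $-b_n$. Then $Q_n$ is centered and
$$\limsup_nd(Q_n,P)\le h^2\sigma^2/\kappa=\eta/2.$$
So $Q_n\in F_N$ eventually, and $(1-\kappa/n)^n\,\mathbb E_{P_n}[E_n]\le\mathbb E_{Q_n}[E_n]\le2$.

By Le Cam's lemmas [3], $P_n^{\otimes n}$ is contiguous to $P^{\otimes n}$, and $S_n/(\sigma\sqrt n)\Rightarrow Z+h$ under it. Fatou's lemma gives, with $c=2\sigma^2/\eta$,
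$$e^{-h^2/2}\,\mathbb E[f(Z)e^{hZ}]=\mathbb Ef(Z+h)\le2e^{ch^2}\qquad\text{for all }h>0.$$
For $z>0$, take $h=z/(2c+1)$ to obtain
$$f(z)G(z)\le e^{-hz}\,\mathbb E[f(Z)e^{hZ}]\le2e^{-c'z^2},\qquad c'=\frac1{4c+2}.$$
Since $e^{-z^2}=O(G(z))$, it follows that $f(z)=O(G(z)^{c'-1})$. The variable $G(Z)$ is uniform, so $\mathbb Ef(Z)^p<\infty$ for $1<p<1/(1-c')$. ∎

### A.4 Proofs of Corollaries 5.1 and 5.2

**Corollary 5.1.** The ladder computed from $(X_t-\theta)$ is nonincreasing in $\theta$. Part (i) follows from Theorem 4.3(ii), and from Theorem 4.3(iii) at $\theta=\mu-\Lambda w_n(\delta)$.

For (ii), the statistic $\mathbf 1\{\theta\notin\mathcal C_{n,\delta_n}\}/\delta_n$, viewed as a function of $(X_t-\theta)$, is an asymptotic e-value. By (3), for large $n$,
$$P_{\mu_n}(\theta\notin\mathcal C_{n,\delta_n})\le C_E\,\delta_n\big(1+\|P\|+n^r|\mu_n-\theta|\big)^q.$$
This proves the first claim. If $P$ is i.i.d. $N(0,\sigma^2)$, the Cauchy–Schwarz inequality also bounds this probability, for large $n$, by
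$$(2\delta_n)^{1/2}\exp\{n(\mu_n-\theta)^2/(2\sigma^2)\}.$$
For each $n$, use the bound corresponding to the larger term in (1). ∎

**Corollary 5.2.** The FDR bound follows from Theorem 4.3(i), monotonicity of the ladder, and the e-BH guarantee in Section 2. Choose $g_n\to\infty$ with $Kg_n^q=o(n^{qr})$. Then Theorem 4.3(iii) applies at $\delta=\delta^*/K$ with $\Lambda\to\infty$. Any e-value of at least $K/\delta^*$ is rejected, which proves (i).

The event in (ii) requires the $i$th e-value to be at least $K/(R_0\delta^*)$. By (3) and Markov's inequality, it has probability $O(n^{qr}/K)$. ∎

## B Auxiliary results

**Fact B.1.** We use the following published results.

(a) (Peligrad, Utev and Wu [16].) For $q\ge2$ and a stationary sequence adapted to a stationary filtration $(\mathcal F_t)$,
$$\Big\|\max_{t\le n}|S_t|\Big\|_q\le C\sqrt n\Big(\|X_0\|_q+\sum_{j=1}^nj^{-3/2}\|\mathbb E(S_j\mid\mathcal F_0)\|_q\Big).$$

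(b) (McLeish [14].) If a martingale difference array satisfies $\|\max_j|\zeta_{n,j}|\|_2\to0$ and $\sum_j\zeta_{n,j}^2\to1$ in probability, then $\sum_j\zeta_{n,j}\Rightarrow Z$.

(c) (Shao [21].) For centered i.i.d. data with finite nonzero variance, $x_n^{-2}\log P(Z_n\ge x_n)\to-1/2$ whenever $x_n\to\infty$ and $x_n=o(\sqrt n)$.

Since $\|\mathbb E(S_j\mid\mathcal F_0)\|_q\le a_1+\dots+a_j$ and $\gamma\ge1/2$, part (a) implies
$$\Big\|\max_{t\le n}|S_t|\Big\|_q\le C\sqrt n\Big(a_0+\sum_{k\ge1}k^{-1/2}a_k\Big)\le C\sqrt n\,\|P\|.\tag{11}$$

The next lemma is a standard application of martingale approximation [8].

**Lemma B.2.** *Let $P$ be stationary and ergodic with $\|P\|<\infty$. Then $P$ is centered, $\sigma_P^2$ exists, $S_n/\sqrt n\Rightarrow N(0,\sigma_P^2)$, and $|S_n/\sqrt n|^q$ is uniformly integrable. As $b,m\to\infty$,*
$$\frac1{mb}\sum_{j=1}^m(S_{jb}-S_{(j-1)b})^2\to\sigma_P^2\quad\text{in probability}.\tag{12}$$
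*In particular, $\hat\sigma_n\to\sigma_P$ in probability.*

*Proof.* First, $|\mathbb EX_0|\le a_k\to0$. Write $\Pi_t=\mathbb E(\cdot\mid\mathcal F_t)-\mathbb E(\cdot\mid\mathcal F_{t-1})$. For fixed $N$,
$$X_t=\sum_{k=0}^{N-1}\Pi_{t-k}X_t+\mathbb E(X_t\mid\mathcal F_{t-N}).$$
The partial sums of the first term differ by $O(1)$ in $L^q$ from those of the martingale differences $\sum_{k=0}^{N-1}\Pi_tX_{t+k}$. The second term has coefficients $a_{k\vee N}$ relative to $(\mathcal F_t)$. By (11) and dominated convergence, its partial sums divided by $\sqrt n$ are small in $L^q$, uniformly in $n$, when $N$ is large.

Now truncate and conditionally recenter the martingale differences, and apply (11) to the error. For each $\eta>0$, this gives bounded stationary ergodic martingale differences $D_t$, with partial sums $M_n$, such that
$$\limsup_n\|S_n-M_n\|_q/\sqrt n\le\eta.\tag{13}$$
The sequence $M_n/\sqrt n$ has variance $\mathbb ED_0^2$, is asymptotically normal [2], and has bounded moments of every order. Letting $\eta\downarrow0$ proves the existence of $\sigma_P$, the normal limit and the uniform integrability. Moreover $|\sigma_P-\|D_0\|_2|\le\eta$.

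By (13) and the triangle inequality, the square roots of the statistic in (12), computed from $X$ and from $D$, differ by at most $\eta+o(1)$ in $L^2$. For $D$, each squared block sum minus the block's sum of squares is a martingale difference in $j$, with variance $O(b^2)$. The statistic for $D$ therefore equals
$$\frac1{mb}\sum_{t\le mb}D_t^2+O_P(m^{-1/2}),$$
which tends to $\mathbb ED_0^2$ by the ergodic theorem. This proves (12). Finally, $\hat\sigma_n^2$ is the statistic in (12) with $m=b$, minus $S_{b^2}^2/b^3=O_P(1/b)$. ∎

**Lemma B.3.** *The variable $W$ of Appendix A.2 satisfies $\|W\|_q\le Cn^{1-r}\|P\|$. For fixed $P\in\mathcal D_{q,\gamma}$, it satisfies $\|W\|_q=o(n^{1-r})$.*

*Proof.* The maximum of $n$ identically distributed nonnegative variables in $L^q$ has norm at most $n^{1/q}$ times their common norm. By truncation, this norm is also $o(n^{1/q})$. Since $1/q\le1-r$, this handles $\max_t|X_t|$.

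For $j\ge0$, define the stationary sequence
$$U_t^j=\sum_{2^j\le k<2^{j+1}}|\mathbb E(X_{t+k}\mid\mathcal F_t)|.$$
Then $|\rho_t|\le\sum_{j:2^j\le n}U_t^j$. Put $m_j=\lceil2^{j-1}\rceil$. For $u-m_j<t\le u$, Jensen's inequality gives
$$U_t^j\le\mathbb E\Big(\sum_{m_j\le k<2^{j+1}}|\mathbb E(X_{u+k}\mid\mathcal F_u)|\ \Big|\ \mathcal F_t\Big).$$
By Doob's inequality, the maximum of $U^j_t$ over this window has $L^q$ norm at most $2\sum_{m_j\le k<2^{j+1}}a_k$. When $2^j\le n$, at most $3n/2^j$ such windows cover $\{0,\dots,n\}$. Using $1/q\le1-r$ again,
$$\Big\|\max_{0\le t\le n}U_t^j\Big\|_q\le C\Big(\frac n{2^j}\Big)^{1/q}\sum_{m_j\le k<2^{j+1}}a_k\le Cn^{1-r}\sum_{m_j\le k<2^{j+1}}k^{r-1}a_k.$$
Each $k$ occurs for at most two values of $j$, and $r\le\gamma$. Summing over $j$ proves the first claim.

For each fixed $j$, the left side is $o(n^{1/q})$ by the first paragraph. Dividing by $n^{1-r}$ and applying dominated convergence to the sum over $j$ proves the second claim. ∎
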